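# Learning Gaussian Obstacle Faces from Half-Space Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chance-constrained trajectory planners often model an obstacle face by a Gaussian coefficient vector with unknown moments. Existing finite-sample guarantees for this model use samples of the vector, but an observed face determines it only up to a positive factor. We determine how many i.i.d. observed faces are needed to learn the set of states whose risk is at most $\epsilon$, in the worst case over all means and nonsingular covariances. For $n$ coefficients, $\epsilon\le0.15$, relative slack $\eta\le1$ in the Gaussian quantile and confidence $1-\beta\ge0.95$, the answer is $(n\Lambda+\Lambda^2\ln(1/\beta))/\eta^2$ up to universal constants, where $\Lambda\asymp1+\ln(1/\epsilon)/n$. With observed coefficients, a number of samples independent of $\epsilon$ suffices. For fixed $n,\eta,\beta$ and $\epsilon\to0$, we find the exact constant in the resulting $\ln^2(1/\epsilon)$ law. The learned sets are described by second-order cone constraints.

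## I. INTRODUCTION

Polyhedra with Gaussian faces are a convenient model of uncertain obstacles [1], [2]. When the moments are known, the chance constraint of each face is a second-order cone constraint [3], and trajectory planning becomes a mixed-integer convex program.

Lefkopoulos and Kamgarpour [4] considered unknown moments. They estimated them from samples of the coefficient vectors and tightened the constraints with concentration bounds. The bounds were improved in [5], and the method was extended to Gaussian mixtures in [6].

These works assume that the Gaussian vector $d$ itself is observed. However, all positive multiples of $d$ describe the same face, so a sensor that observes the obstacle does not reveal the length of $d$. Normalizing the samples, for instance to the unit normals used in the case study of [4], destroys Gaussianity. We ask how many samples the missing scale costs.

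The scenario approach [7], [8] needs neither the scale nor a Gaussian model, but its sample size grows like $1/\epsilon$. In directional statistics, the law of $d/\|d\|$ is called the projected normal or angular Gaussian distribution, and Bayesian and likelihood methods for it are available [9], [10]. For centered vectors, Tyler's estimator [11] recovers the shape of the covariance at the usual Gaussian rate [12], [13]. A centered face has no state with risk below $1/2$, so those rates do not address our question. We know of no earlier bound for it, upper or lower, that is polylogarithmic in $1/\epsilon$.

We determine the minimax number of samples for one nondegenerate Gaussian face up to universal constants (Theorem 1). At fixed slack and confidence it is of order
$$n+\ln(1/\epsilon)+\frac{\ln^2(1/\epsilon)}{n^2}.$$
Thus the order $n$ available with observed coefficients is retained exactly when $\ln(1/\epsilon)=O(n)$. The upper bound gives a feasibility and cost guarantee for planning (Corollary 1). In fixed dimension we find the exact leading constant as $\epsilon\to0$ (Theorem 2). It stays bounded away from zero however much slack is allowed.

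The lower bounds rest on an exact identity for the score of the observed face. The upper bounds use a minimum-distance estimate [14], a normalization in the spirit of [11], majority selection as in [15], and a form of Mardia's kurtosis [16]. Our results concern sample size, and we make no claim about the running time of the minimum-distance step.

*Notation.* We write $\Psi$ for the standard Gaussian distribution function and $\|\cdot\|$ for the Euclidean or operator norm. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, are universal unless stated otherwise. They may change from line to line. Vectors in $\mathbb R^n$ are split as $y=(y_0,y')\in\mathbb R\times\mathbb R^{n-1}$, and $e_0=(1,0)$.

## II. PROBLEM STATEMENT

### A. Planning among Gaussian faces

Consider the system $x_{t+1}=A_tx_t+B_tu_t$ over a horizon $T$, with states in $\mathbb R^m$, a given $x_0$, inputs in a compact polyhedron $\mathcal U$ and a convex cost $J$. Let $n=m+1\ge2$ and $\tilde x=(1,x)$. Face $i$ of obstacle $j$ at time $t$ has coefficients $d^t_{ij}\in\mathbb R^n$. We require
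$$\Pr\Big(\bigwedge_t\bigwedge_j\bigvee_i\ {d^t_{ij}}^{\top}\tilde x_t>0\Big)\ge1-\bar\epsilon. \tag{1}$$
We drop the indices when discussing a single face.

**Assumption 1.** Each face satisfies $d\sim\mathcal N(\mu,\Sigma)$, where $\mu$ and $\Sigma\succ0$ are unknown.

Define
$$s(y)=\frac{\mu^\top y}{\|\Sigma^{1/2}y\|},\qquad S_\zeta=\{x:s(\tilde x)\ge\zeta\},\qquad z=\Psi^{-1}(1-\epsilon).$$
Then $S_z$ consists of the states with $\Pr(d^\top\tilde x\le0)\le\epsilon$. Suppose that there are $k$ triples $(t,j,i)$ and that $\epsilon=\bar\epsilon/k$. By Boole's inequality, (1) holds at every feasible point of
$$\min J\quad\text{subject to the dynamics},\quad u_t\in\mathcal U,\quad x_t\in\bigcup_i(S_z)^t_{ij}\ \ \text{for all }t,j. \tag{2}$$
With Big-M variables, the constraints of (2) become mixed-integer second-order cone constraints [4].

### B. Learning from half-spaces

**Assumption 2.** For i.i.d. copies $d_1,\dots,d_N$ of $d$, we observe only the half-spaces $\{x:d_l^\top\tilde x>0\}$. Equivalently, we observe the *rays* $d_l/\|d_l\|$.

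A learner maps the rays to a set $\hat S\subseteq\mathbb R^m$. Given a slack $\eta>0$, we ask that, for every $(\mu,\Sigma)$,
$$\Pr(\hat S\subseteq S_z)\ge1-\beta,\qquad \Pr(S_{(1+\eta)z}\subseteq\hat S)\ge1-\beta. \tag{3}$$
The first condition gives safety and the second limits conservatism. Let $N^*$ be the least $N$ for which some learner satisfies (3). Throughout, $z\ge1$, which holds for $\epsilon\le0.15$. We put
$$\Lambda=1+z^2/n,\qquad \gamma=1-(1+\eta)^{-2}.$$

Fitting a Gaussian to normalized coefficients does not solve this problem, even with unlimited data.

**Example 1.** Let $m=3$, $x=(1,0,0)$ and $d=(b,a)$, where $b=\rho\xi_1$, $a=(\theta+g,\rho\xi_2,\rho\xi_3)$, and $g,\xi_1,\xi_2,\xi_3$ are independent standard Gaussians. Integrating over $g$ first gives $\mathbb E[b^2/\|a\|^2]=O(\rho)$. Hence $d^\top\tilde x/\|a\|\to\operatorname{sign}(\theta+g)$ in mean square as $\rho\to0$.

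Choose $\theta$ so that the risk of $x$ tends to $0.01$. The ratio of the mean of $d^\top\tilde x/\|a\|$ to its standard deviation then tends to $0.98/(2\sqrt{0.0099})>4.9$. The Gaussian fit therefore reports a risk below $10^{-6}$.

## III. SCALE-FREE APPROACH

Let $M=\Sigma+\mu\mu^\top$ and $\theta=\max_{y\ne0}s(y)$. Then
$$\theta^2=\mu^\top\Sigma^{-1}\mu,\qquad \mu^\top M^{-1}\mu=\theta^2/(1+\theta^2).$$
We use two invariances. Rescaling $d$ by a positive constant changes neither its ray nor the sets $S_\zeta$. We may also change coordinates by $d\mapsto Ad$, $y\mapsto A^{-\top}y$.

For $L\ge1$, put $\delta=\sqrt{(n+L)/N}$ and suppose that $\delta\le1$. Each of the following standard bounds [17] holds with probability at least $1-e^{-L}$.

- **(F1)** For $N$ i.i.d. vectors in $\mathbb R^n$, the empirical probabilities of all half-spaces are within $O(\delta)$ of the true ones.
- **(F2)** If all unit marginals have sub-Gaussian norm $O(1)$, the sample mean and second-moment matrix are within $O(\delta)$ of their expectations.

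### A. From moments to safe sets

Given $\hat\mu$ and $\hat M\succ0$, define the second-order cone sets
$$\hat S_\zeta=\Big\{x:\zeta\|\hat M^{1/2}\tilde x\|\le\sqrt{1+\zeta^2}\,\hat\mu^\top\tilde x\Big\}. \tag{4}$$
Let $\hat\Sigma=\hat M-\hat\mu\hat\mu^\top$, which may be indefinite, and let $|y|_z^2=(\mu^\top y)^2+z^2y^\top\Sigma y$. We call the estimate *$\tau$-close* if, after some rescaling of $d$,
$$|(\hat\mu-\mu)^\top y|\le\tau|y|_z,\qquad z^2|y^\top(\hat\Sigma-\Sigma)y|\le\tau|y|_z^2\quad\text{for all }y.$$

**Lemma 1.** Let $\eta\le1$ and $\zeta_i=(1+i\eta/6)z$. A $c\eta$-close estimate satisfies
$$S_{\zeta_{i+1}}\subseteq\hat S_{\zeta_i}\subseteq S_{\zeta_{i-1}},\qquad i=1,\dots,5. \tag{5}$$

*Proof.* Put $y=\tilde x/|\tilde x|_z$ and $f(\lambda)=\lambda/\sqrt{1+\lambda^2}$. Then $x\in S_{\lambda z}$ if and only if $\mu^\top y\ge f(\lambda)$. Similarly, $x\in\hat S_{\lambda z}$ if and only if
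$$\frac{\hat\mu^\top y}{\sqrt{(\hat\mu^\top y)^2+z^2y^\top\hat\Sigma y}}\ge f(\lambda).$$
For a $\tau$-close estimate with $\tau$ small, the denominator is $1+O(\tau)$ and the ratio is $\mu^\top y+O(\tau)$. The claim follows because $f'\ge5^{-3/2}$ on $[1,2]$. ∎

If the coefficients were observed, (F2) applied to $\Sigma^{-1/2}(d-\mu)$ would make the sample moments $O(\delta)$-close. In that case $O((n+\ln(1/\beta))/\eta^2)$ samples would suffice for every $\epsilon$.

### B. Concentration inequalities for half-space data

We begin with a *pilot* estimate. The discrepancy of a Gaussian law is the supremum over $y\neq0$ of the absolute difference between its probability of $\{d^\top y>0\}$ and the empirical one. It depends on the data only through the rays. Let $(\check\mu,\check\Sigma)$, with $\check\Sigma\succ0$, minimize the discrepancy to within $1/N$. Define $\check M,\check s,\check\theta$ accordingly.

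**Lemma 2.** If $\delta\le c$, the following holds with probability at least $1-e^{-L}$. If $\check\theta<3/4$, then $\theta<1$. Otherwise $\theta\ge1/2$ and, after rescaling $d$ and choosing coordinates with $M=I$,
$$\|\check\mu-\mu\|+\|\check M-I\|=O(\delta). \tag{6}$$

*Proof.* By (F1) and the triangle inequality,
$$\sup_y|\Psi(\check s(y))-\Psi(s(y))|=O(\delta).$$
Maximizing over $y$ proves the statements about $\theta$.

Suppose that $\theta\ge1/2$. Choose coordinates with $M=I$ and $\mu=\kappa e_0$, where $\kappa\ge1/\sqrt5$. Only the relative scale of the two laws matters, so we may assume $\|\check M\|=1$. Put
$$r(y)=\frac{s(y)}{\sqrt{1+s(y)^2}}=\frac{\mu^\top y}{\|M^{1/2}y\|},$$
and define $\check r$ likewise.

Take $y=(t,u)$ with $|t|\le1$ and $\|u\|=1$. Then $|s(y)|\le1$, so $\check r(y)-r(y)=O(\delta)$. At $t=0$ this gives $\|\check\mu'\|=O(\delta)$. Moreover, the quartic polynomial
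$$(1+t^2)(\check\mu_0t+\check\mu'^\top u)^2-\kappa^2t^2\,y^\top\check My=(1+t^2)\,y^\top\check My\,(\check r^2-r^2)$$
is $O(\delta)$ on $[-1,1]$. Hence all its coefficients are $O(\delta)$.

The coefficients of $t^4$, $t^3$ and $t^2$, for all $u$, give $\|\kappa^2\check M-\check\mu_0^2I\|=O(\delta)$. Since $\|\check M\|=1$, we obtain $|\check\mu_0|=\kappa+O(\delta)$ and $\check M=I+O(\delta)$. Comparing $\check r$ with $r$ at $t=1$ shows that $\check\mu_0>0$. ∎

Since $|y|_z\ge\|M^{1/2}y\|$, a pilot satisfying (6) is $O(z^2\delta)$-close. In high dimension this can be improved. Choose an $m\times n$ matrix $\Pi$ with $\Pi\check\mu=0$ and $\Pi\check M\Pi^\top=I$. From $N$ fresh rays, form
$$Y_l=\frac{\sqrt m\,d_l}{\|\Pi d_l\|},\qquad H=\frac1N\sum_lY_lY_l^\top,$$
$$\hat\mu=\frac1{\alpha_1N}\sum_lY_l,\qquad \hat M=H-\frac2m\,\frac{\hat\mu\hat\mu^\top}{\hat\mu^\top H^{-1}\hat\mu}. \tag{7}$$
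Here $\alpha_j=\mathbb E(m/\chi^2_m)^{j/2}$. For $m>2$ we have $1\le\alpha_1^2\le\alpha_2=m/(m-2)$. If also $N\ge n$, then $\hat M\succeq(1-2/m)H\succ0$ almost surely.

**Lemma 3.** There are universal constants $n_0,c_0>0$ with the following property. Let $n\ge n_0$, $1\le L\le c_0n$ and $\delta\le c$. Suppose that $\theta\ge1/2$, and condition on a pilot satisfying (6). With probability at least $1-e^{-L}$, the estimate (7) is $O(\Lambda\omega+\sqrt\Lambda\,\delta)$-close, where $\omega=\delta^2+\sqrt{L/N}$.

*Proof.* By (6), $X=\Pi d$ has law $\mathcal N(\nu,\Gamma)$ with $\nu=O(\delta)$ and $\Gamma=I+O(\delta)$. Rescale $d$ by a factor $1+O(\delta)$ so that $\operatorname{tr}\Gamma=m$. Let $D$ be a linear function of $d$ that is independent of $X$, with $\mathbb ED^2=1$ and $\kappa=\mathbb ED\ge0$. Put $v=1-\kappa^2$.

The estimate (7) is equivariant under changes of coordinates, so we may take $d=(D,X)$. Then $\mu=(\kappa,\nu)$ and $\Sigma=\operatorname{diag}(v,\Gamma)$. From $\theta^2=\kappa^2/v+O(\delta^2)\ge1/4$ we get $\kappa\ge1/3$.

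*Step 1: expectations.* Write $X=\nu+\Gamma^{1/2}\xi$ with $\xi$ standard Gaussian. Put $\phi=\sqrt m/\|X\|$ and $\phi_0=\sqrt m/\|\xi\|$, so that $Y=(\phi D,\phi X)$.

By Anderson's inequality, shifting a centered Gaussian cannot increase the probability of a centered ball. Thus $\phi$ is stochastically at most $(1+O(\delta))\phi_0$. For large $n_0$, this gives $\mathbb E\phi^{24}=O(1)$ and $\Pr(\phi>2)\le e^{-cn}$, and the same bounds hold for $\phi_0$.

Consider
$$\Delta=\phi^{-2}-\phi_0^{-2}=\frac{\xi^\top(\Gamma-I)\xi+2\nu^\top\Gamma^{1/2}\xi+\|\nu\|^2}{m}.$$
Since $\operatorname{tr}(\Gamma-I)=0$, we have $\mathbb E[\Delta\mid\phi_0]=\|\nu\|^2/m$. The $L^2$ norm of $\Delta$ is $O(\delta/\sqrt n)$. So is its $L^8$ norm, because it is a quadratic polynomial in Gaussian variables. Taylor's formula for $t\mapsto t^{-j/2}$ and Hölder's inequality now give
$$\|\phi-\phi_0\|_{L^4}=O(\delta/\sqrt n),\qquad \mathbb E\phi^j=\alpha_j+O(\delta^2/n),\quad j=1,2.$$
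Consequently $\|u^\top(\phi X-\phi_0\xi)\|_{L^2}=O(\delta)$ for every unit vector $u$.

The vector $\phi_0\xi$ is centered, has covariance $I$ and is independent of $\phi_0$. Also $\operatorname{Var}\phi_0=O(1/n)$. It follows that
$$\operatorname{Cov}(\phi,\phi X)=\operatorname{Cov}(\phi-\phi_0,\phi X)+\operatorname{Cov}(\phi_0,\phi X-\phi_0\xi)=O(\delta/\sqrt n).$$
Using the independence of $D$, we obtain $\mathbb EY=(\kappa\alpha_1+O(\delta^2/n),\,O(\delta))$ and
$$\operatorname{Cov}Y=\begin{pmatrix}\alpha_2-\kappa^2\alpha_1^2+O(\delta^2/n)&O(\delta/\sqrt n)\\O(\delta/\sqrt n)&I+O(\delta)\end{pmatrix}.$$

*Step 2: fluctuations.* Let $\sigma^2=v+1/n$ and $V=((\phi D-\kappa)/\sigma,\ \phi X)$. Define $V_*$ in the same way, with $\phi_*=\min(\phi,2)$ in place of $\phi$. The function $\phi_*$ is $O(n^{-1/2})$-Lipschitz in $\xi$ and has mean $1+O(1/n)$. Gaussian concentration and the identity
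$$\phi_*D-\kappa=\phi_*(D-\kappa)+\kappa(\phi_*-1)$$
show that $V_*$ satisfies the hypothesis of (F2). Apply (F2), with $L+2$ in place of $L$, to $V_*$ and separately to its first entry.

The differences $V-V_*$ and $VV^\top-V_*V_*^\top$ vanish unless $\phi>2$. By Cauchy–Schwarz, their mean squared Euclidean and Frobenius norms are at most $n^Ce^{-cn}$. By Chebyshev's inequality, their sample averages are within $N^{-1/2}$ of their expectations, except with probability $2n^Ce^{-cn}\le e^{-L}/2$. The last inequality fixes $c_0$ and $n_0$.

Thus, with probability at least $1-e^{-L}$, the first two sample moments of $V$ have error $O(\delta)$, and those of its first entry have error $O(\sqrt{L/N})$. For the sample covariance $G=H-\alpha_1^2\hat\mu\hat\mu^\top$, this yields
$$\hat\mu=\begin{pmatrix}\kappa+O(\omega)\\O(\delta)\end{pmatrix},\qquad G=\begin{pmatrix}\alpha_2-\kappa^2\alpha_1^2+O(\sigma^2\omega)&O(\sigma\delta)\\O(\sigma\delta)&I+O(\delta)\end{pmatrix}.$$

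*Step 3: correction.* The blocks of $H$ are $\alpha_2+O(\omega)$, $O(\delta)$ and $I+O(\delta)$. Taking a Schur complement gives $\hat\mu^\top H^{-1}\hat\mu=\kappa^2/\alpha_2+O(\omega)$. Since $2\alpha_2/m=\alpha_2-1$, we have $\hat\Sigma=G-h\hat\mu\hat\mu^\top$ with
$$h=1-\alpha_1^2+\frac{\alpha_2-1}{\kappa^2}+O(\omega/n)=O(1/n).$$
The leading terms in the top-left entry sum to $1-\kappa^2=v$. Hence
$$\hat\Sigma-\Sigma=\begin{pmatrix}O(\sigma^2\omega)&O(\sigma\delta)\\O(\sigma\delta)&O(\delta)\end{pmatrix}.$$
Finally,
$$|y|_z^2\ge c\big((1+z^2v)y_0^2+z^2\|y'\|^2\big),\qquad z^2\sigma^2\le\Lambda(1+z^2v).$$
Substituting these bounds gives both inequalities in the definition of closeness. ∎

### C. The information in a half-space

Let $w=(g,\xi)$ be standard Gaussian in $\mathbb R\times\mathbb R^m$. For $v>0$ and $\bar x\in\mathbb R^m$, consider
$$d=(1+\sqrt v\,g-\bar x^\top\xi,\ \xi),\qquad S_\zeta=\{x:\|x-\bar x\|^2\le\zeta^{-2}-v\}. \tag{8}$$
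Write $W=\|w\|^2-n$, and let $\mathcal E$ denote conditional expectation given the ray.

**Lemma 4.** At $\bar x=0$, every polynomial $F(w)$ satisfies
$$\mathcal E[gF-\partial_gF]=\sqrt v\;\mathcal E[w^\top\nabla F-WF], \tag{9}$$
and the score of the ray with respect to $v$ is $\tfrac12\mathcal E[W^2-W-2n]$. For all $(v,\bar x)$, the Fisher informations of the ray for $v$ and for each $\bar x_j$ satisfy
$$I_v\le\min\{1/(2v^2),\,7n^2\},\qquad I_{\bar x_j}\le\min\{1/v,\,2n+5\}. \tag{10}$$

*Proof.* A shift of $\bar x$ is a linear change of $d$, so it suffices to take $\bar x=0$. Let $p$ be the density of $d$, and regard $F$ as a function of $d$. For every unit vector $u$,
$$\int_0^\infty\partial_r\big(r^n(Fp)(ru)\big)\,dr=0.$$
In polar coordinates, this says that
$$\mathcal E[nF+d^\top\nabla_dF+F\,d^\top\nabla_d\ln p]=0.$$
Here $d^\top\nabla_d=v^{-1/2}\partial_g+w^\top\nabla_w$ and $d^\top\nabla_d\ln p=-v^{-1/2}g-\|w\|^2$. This proves (9).

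The score of the ray is the conditional expectation of the score of $d$. Applying (9) with $F=g$ and then with $F=-1-W$, the score for $v$ is
$$\frac{\mathcal E[g^2-1]}{2v}=\frac{\mathcal E[g-gW]}{2\sqrt v}=\frac12\mathcal E[W^2-W-2n].$$
With $F=\xi_j$, the score for $\bar x_j$ is $-\mathcal E[g\xi_j]/\sqrt v=\mathcal E[\xi_j(W-1)]$. Chi-squared moments give
$$\mathbb E(W^2-W-2n)^2=8n^2+34n,\qquad \mathbb E[\xi_j^2(W-1)^2]=2n+5.$$
Jensen's inequality, applied to the first and last expression for each score, gives (10). ∎

The coefficient vector carries information $1/(2v^2)$ about $v$. The information in its ray stays bounded as $v\to0$.

### D. Sample complexity

**Theorem 1.** Under Assumptions 1 and 2, for $n\ge2$, $z\ge1$, $0<\eta\le1$ and $0<\beta\le1/20$,
$$N^*\asymp\frac{n\Lambda+\Lambda^2\ln(1/\beta)}{\eta^2}. \tag{11}$$
The upper bound is attained by a learner whose output is empty or of the form (4).

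*Proof. Upper bound.* A *run* first computes the pilot. If $\check\theta<3/4$, it declares every $\hat S_\zeta$ empty. On the event of Lemma 2 this is correct for all $\zeta\ge1$. Otherwise it forms (4), using the pilot if $n<n_0$ and (7) if $n\ge n_0$. Call the run *good* if (5) holds. For a good run, $\hat S_{\zeta_3}$ satisfies both inclusions in (3).

If $n<n_0$, take $L=\ln(1/\beta)$. By Lemmas 1 and 2, $O(z^4(n+L)/\eta^2)=O(\Lambda^2L/\eta^2)$ rays suffice.

Now let $n\ge n_0$, enlarging $n_0$ so that $c_0n_0\ge5$. For $1\le L\le c_0n$, Lemmas 1–3 show that a run with $C(n\Lambda+L\Lambda^2)/\eta^2$ rays is good with probability at least $1-2e^{-L}$. This settles the case $\ln(2/\beta)\le c_0n$.

Otherwise, take $L=c_0n$ and perform $R=\lceil4\ln(1/\beta)/L\rceil$ independent runs. They use $O(\Lambda^2\ln(1/\beta)/\eta^2)$ rays in total. More than half are good, except with probability at most $(8e^{-L})^{R/2}\le\beta$. Output any set $\hat S^{\,j}_{\zeta_3}$ such that
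$$\hat S^{\,i}_{\zeta_5}\subseteq\hat S^{\,j}_{\zeta_3}\subseteq\hat S^{\,i}_{\zeta_1}$$
for more than half of the runs $i$, or the empty set if there is none. When most runs are good, every good $j$ qualifies by (5). Every qualifying $j$ satisfies these inclusions for some good $i$, so its set lies between $S_{\zeta_6}$ and $S_{\zeta_0}$.

*Lower bound.* Suppose that the Fisher information is at most $\bar I$ along a parameter segment of length $\ell$. The square roots of the endpoint densities are then within $\ell\sqrt{\bar I}/2$ in $L^2$. The standard Hellinger inequalities [18, Ch. 2] have two consequences for $N$ samples. The total variation distance is at most $\ell\sqrt{N\bar I}/2$. If $\ell^2\bar I<8$, the two error probabilities of any test sum to at least $\frac12(1-\ell^2\bar I/8)^{2N}$.

First take $\bar x=0$ in (8), and compare $v_0=((1+\eta)z)^{-2}$ with $v_1>z^{-2}$. By (3), the event $0\in\hat S$ defines a test with both errors at most $\beta$. Let $v_1\downarrow z^{-2}$, so that $\ell=\gamma/z^2$. Since $\gamma\le2\eta$ and $\gamma(1+\eta)^2\le3\eta$, (10) gives
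$$\ell^2\bar I/8\le\eta^2\min\{9/16,\ 4n^2/z^4\}.$$
Hence $4\beta\ge\exp(-CN\eta^2/\Lambda^2)$, and $N\ge c\Lambda^2\ln(1/\beta)/\eta^2$.

Next take $v=1/(8z^2)$ and $\bar x\in\{-a,a\}^m$, where $a=3\eta/(z\sqrt m)$. The sets $S_z$ and $S_{(1+\eta)z}$ are balls centered at $\bar x$ whose radii differ by at most $2\eta/z$. Estimate $\bar x$ by any vertex whose two balls sandwich $\hat S$, and arbitrarily if there is none.

With probability at least $1-2\beta$, this estimate is within $2\eta/z$ of $\bar x$ and so has at most $m/9$ wrong signs. The expected number of wrong signs is therefore below $m/4$. By Assouad's lemma [18, Ch. 2], its maximum over the vertices is at least $m(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the largest total variation distance between the sample laws at adjacent vertices. Thus
$$\tfrac12\le\mathrm{TV}\le a\sqrt{N\min\{8z^2,\,2n+5\}}.$$
This gives $N\ge c(n+z^2)/\eta^2=cn\Lambda/\eta^2$. ∎

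**Corollary 1.** Let $\epsilon=\bar\epsilon/k\le0.15$, $\eta\le1$ and $\beta=\bar\beta/(2k)\le1/20$. Suppose that we observe $C(n\Lambda+\Lambda^2\ln(1/\beta))/\eta^2$ i.i.d. scenes, each showing all $k$ half-spaces. Faces within a scene may be dependent. Replace each $S_z$ in (2) by its learned set. With probability at least $1-\bar\beta$, every feasible trajectory satisfies (1), and the optimal cost is at most that of (2) with the true moments and $z$ replaced by $(1+\eta)z$.

*Proof.* By the union bound, $S_{(1+\eta)z}\subseteq\hat S\subseteq S_z$ for all faces with probability at least $1-\bar\beta$. The three feasible sets are then nested. ∎

## IV. SMALL RISK LEVELS

In planning, the dimension is usually small and the risk allocated to each face is tiny. We therefore fix $n,\eta,\beta$ and let $z\to\infty$. In this section constants may depend on the fixed quantities, but not on $\mu$ or $\Sigma$. Define
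$$K(t)=\|t\|^4-2(m+2)\|t\|^2+m(m+2),\qquad I_0=2m(m+2)=2(n^2-1).$$
For a standard Gaussian $\xi\in\mathbb R^m$ and $U=\|\xi\|^2-m$, we have $K(\xi)=U^2-4U-2m$. Hence $\mathbb EK(\xi)=0$ and $\mathbb EK(\xi)^2=4I_0$.

**Lemma 5.** Let $\rho=z^{-5/4}$ and $N=\lceil Az^4\rceil$, with $A>0$ fixed. Let $(D,X)$ be Gaussian in $\mathbb R\times\mathbb R^m$ with $\mathbb ED=1$. Suppose that $v=\operatorname{Var}D$, $\mathbb EX$, $\operatorname{Cov}(D,X)$ and $\operatorname{Cov}X-I$ are all $O(\rho)$. For i.i.d. copies, put
$$\hat v=\frac1{2I_0N}\sum_{l=1}^NK(X_l/D_l).$$
Then $z^2(\hat v-v)$ converges in distribution to $\mathcal N(0,1/(AI_0))$, uniformly over such laws.

*Proof.* Put $e=D-1$ and $\Omega=\{|e|\le1/2\}$. Since $\Pr(\Omega^c)\le2\exp(-c/\rho)$, all samples lie in $\Omega$ with probability $1-o(1)$.

Let $f(X)=\|X\|^j$ with $j\in\{2,4\}$. Its gradient is an odd polynomial, so $\mathbb E\nabla f(X)=O(\rho)$. Gaussian integration by parts gives
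$$\mathbb E[ef]=O(\rho^2),\qquad \mathbb E[e^2f]=v\,\mathbb E\|\xi\|^j+O(\rho^2),\qquad \mathbb E[e^3f]=O(\rho^2).$$
Also $\mathbb E[e^4f]=O(\rho^2)$. Expanding $(1+e)^{-j}$ to third order on $\Omega$, we obtain
$$\mathbb E[\|X/D\|^j1_\Omega]=\mathbb E\|X\|^j+\tfrac12j(j+1)\,v\,\mathbb E\|\xi\|^j+O(\rho^2).$$
Let $a=\operatorname{tr}(\operatorname{Cov}X-I)$. Up to $O(\rho^2)$, we have $\mathbb E\|X\|^2=m+a$ and $\mathbb E\|X\|^4=(m+2)(m+2a)$. The terms in $a$ cancel in $K$, leaving
$$\mathbb E[K(X/D)1_\Omega]=(10-6)m(m+2)v+O(\rho^2)=2I_0v+o(z^{-2}).$$
The variance of $K(X/D)1_\Omega$ tends to $4I_0$, and its third absolute moment is bounded. The Berry–Esseen theorem completes the proof. ∎

**Lemma 6.** Let $p_v$ be the density of the ray of $(1+\sqrt v\,g,\ e^{-3v/2}\xi)$, for $v\ge0$. Let $Z$ be the last $m$ coordinates of a ray divided by its first. As $v\downarrow0$,
$$\sqrt{p_v}=\sqrt{p_0}+\tfrac v4K(Z)\sqrt{p_0}+o(v)\quad\text{in }L^2.$$

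*Proof.* The factor $e^{-3v/2}$ adds $-3U/2$ to the score of the coefficient vector. For fixed $v$, it does not change $\mathcal E$. By Lemma 4, the score of the ray is
$$s_v=\tfrac12\mathcal E[W^2-W-2n-3U].$$
With $F=g^3+2gU$, direct expansion gives
$$W^2-W-2n-3U=K(\xi)+gF-\partial_gF.$$
By (9), $2s_v=\mathcal E[K(\xi)]+O(\sqrt v)$ in $L^2$.

As $v\downarrow0$, we have $Z\to\xi$ almost surely. Conditioning on $g$ also shows that $p_v\to p_0$ in $L^1$. Fix $\tau>0$ and choose a bounded continuous $f$ with $\|f(\xi)-K(\xi)\|_{L^2}\le\tau$. Since $Z$ is a function of the ray,
$$\|\mathcal E[f(\xi)]-f(Z)\|_{L^2}\le\|f(\xi)-f(Z)\|_{L^2}\to0.$$
Moreover, $f(Z)\sqrt{p_v}\to f(Z)\sqrt{p_0}$ in $L^2$. Hence
$$\limsup_{v\downarrow0}\|2s_v\sqrt{p_v}-K(Z)\sqrt{p_0}\|_{L^2}\le2\tau.$$
Let $\tau\to0$ and integrate $\partial_v\sqrt{p_v}=\frac12s_v\sqrt{p_v}$. ∎

**Theorem 2.** Under Assumptions 1 and 2, fix $n\ge2$, any $\eta>0$ and $\beta\in(0,1/2)$. Let $q=\Psi^{-1}(1-\beta)$. As $\epsilon\to0$,
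$$N^*\sim\frac{2q^2}{(n^2-1)\gamma^2}\,z^4\sim\frac{8q^2}{(n^2-1)\gamma^2}\,\ln^2(1/\epsilon). \tag{12}$$
The upper bound is attained by a learner that outputs one second-order cone constraint or the empty set. The lower bound holds even if (3) is required only at one prescribed state.

*Proof. Lower bound.* By translation, take the prescribed state to be $0$. In the family of Lemma 6, $0\in S_\zeta$ if and only if $v\le\zeta^{-2}$. Suppose that $N=\lceil Az^4\rceil$ rays suffice along a sequence $z\to\infty$. We can then test $v_0=((1+\eta)z)^{-2}$ against $v_1=z^{-2}+z^{-3}$ with both errors at most $\beta$.

Lemma 6 gives one-sided differentiability in quadratic mean at $0$, with information $I_0$. Both $\sqrt Nv_0$ and $\sqrt Nv_1$ converge, and their difference tends to $\gamma\sqrt A$. By local asymptotic normality and Le Cam's third lemma [19, Chs. 6–7], the log-likelihood ratio tends to $\mathcal N(\mp\sigma^2/2,\sigma^2)$ under the two hypotheses, where $\sigma^2=\gamma^2AI_0$. The least sum of errors therefore tends to $2\Psi(-\sigma/2)$. This forces $A\ge4q^2/(\gamma^2I_0)$.

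*Upper bound.* Fix $A>4q^2/(\gamma^2I_0)$ and put $\rho=z^{-5/4}$. Compute the pilot from $\lceil z^3\rceil$ rays. With $L=\ln z$, the event of Lemma 2 has probability $1-o(1)$, and $\delta=o(\rho)$. We condition on a pilot in this event.

If $(1+\check\theta^2)^{-1}>\rho$, output the empty set. This is correct: either $\theta<1$, or (6) gives $(1+\theta^2)^{-1}\ge\rho-O(\delta)>z^{-2}$. In both cases $\theta<z$.

Otherwise, write $d=(D,X)$ in coordinates where $\check M=I$ and $\check\mu$ is a positive multiple of $e_0$. The learner knows these coordinates. By (6), after rescaling so that $\mathbb ED=1$, the hypotheses of Lemma 5 hold. Compute $\hat v$ from $\lceil Az^4\rceil$ fresh rays and put
$$\hat r=(1-\gamma/2)z^{-2}-\hat v.$$
Let $y$ represent $\tilde x$ in these coordinates. Output the empty set if $\hat r\le0$, and otherwise output
$$\hat S=\{x:\|y'\|\le\sqrt{\hat r}\,y_0\}.$$

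We have $\mu^\top y=y_0+O(\rho)\|y'\|$ and $y^\top\Sigma y\ge\|y'\|^2/2-C\rho^2y_0^2$. Hence every point of $S_z$ has $y_0>0$ and $\|y'\|\le Cy_0/z$. For any $y$ with these two properties, normalized to $y_0=1$,
$$\mu^\top y=1+o(1),\qquad y^\top\Sigma y=v+\|y'\|^2+o(z^{-2}), \tag{13}$$
uniformly.

Fix $\tau\in(0,\gamma/2)$ and let $z$ be large. If $z^2(\hat v-v)\ge-\tau$, then $\hat r\le z^{-2}$, and every point of $\hat S$ has $v+\|y'\|^2\le(1-\gamma/2+\tau)z^{-2}$. By (13), $\hat S\subseteq S_z$.

If $z^2(\hat v-v)\le\tau$, then by (13) every point of $S_{(1+\eta)z}$ has
$$\|y'\|^2\le(1-\gamma+o(1))z^{-2}-v<\hat r.$$
Hence $S_{(1+\eta)z}\subseteq\hat S$.

By Lemma 5, each inclusion fails with probability at most $\Psi(-\tau\sqrt{AI_0})+o(1)$, uniformly in $(\mu,\Sigma)$. This is below $\beta$ when $\tau$ is close to $\gamma/2$ and $z$ is large. The learner uses $(A+o(1))z^4$ rays. The second form of (12) follows from $z^2\sim2\ln(1/\epsilon)$. ∎

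**Example 2.** For planar obstacles ($n=3$) and $\beta=10^{-3}$, as in the case study of [4], a slack of $\eta=0.1$ gives a leading term of about $79z^4$. Since $\gamma<1$, the leading term exceeds $2.38z^4$ for every fixed $\eta$. Thus accepting only states with a much smaller true risk does not remove the squared logarithm. These values are asymptotic and are not guarantees at a particular $z$.

## V. CONCLUSIONS

We determined the minimax number of observed half-spaces needed to learn the safe set of a nondegenerate Gaussian face. At fixed slack and confidence, the missing scale leaves the order $n$ unchanged when $\ln(1/\epsilon)=O(n)$. In fixed dimension it forces order $\ln^2(1/\epsilon)$ samples, and a kurtosis statistic attains the optimal asymptotic constant. The learned constraints keep the form of the known-moment planning problem.

The lower bounds concern one face with unrestricted moments. Additional structure, such as a known face normal, can restore the scale. Explicit constants in Theorem 1 and a fast pilot estimator would be the next steps toward online use.

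## REFERENCES

[1] S. Jha, V. Raman, D. Sadigh, and S. A. Seshia, "Safe autonomy under perception uncertainty using chance-constrained temporal logic," *J. Automated Reasoning*, vol. 60, 2018.

[2] B. Axelrod, L. P. Kaelbling, and T. Lozano-Pérez, "Provably safe robot navigation with obstacle uncertainty," *Int. J. Robotics Research*, vol. 37, 2018.

[3] G. C. Calafiore and L. El Ghaoui, "On distributionally robust chance-constrained linear programs," *J. Optim. Theory Appl.*, vol. 130, 2006.

[4] V. Lefkopoulos and M. Kamgarpour, "Using uncertainty data in chance-constrained trajectory planning," in *Proc. European Control Conference*, 2019. arXiv:1904.12825.

[5] V. Lefkopoulos and M. Kamgarpour, "Trajectory planning under environmental uncertainty with finite-sample safety guarantees," *Automatica*, 2021. arXiv:2108.06250.

[6] K. Ren, H. Ahn, and M. Kamgarpour, "Chance-constrained trajectory planning with multimodal environmental uncertainty," arXiv:2503.06779.

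[7] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, 2008.

[8] P. G. Sessa, D. Frick, T. A. Wood, and M. Kamgarpour, "From uncertainty data to robust policies for temporal logic planning," in *Proc. HSCC*, 2018.

[9] D. Hernandez-Stumpfhauser, F. J. Breidt, and M. J. van der Woerd, "The general projected normal distribution of arbitrary dimension: Modeling and Bayesian inference," *Bayesian Analysis*, vol. 12, 2017.

[10] P. J. Paine, S. P. Preston, M. Tsagris, and A. T. A. Wood, "An elliptically symmetric angular Gaussian distribution," *Statistics and Computing*, vol. 28, 2018.

[11] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, 1987.

[12] C. Franks and A. Moitra, "Rigorous guarantees for Tyler's M-estimator via quantum expansion," in *Proc. COLT*, 2020.

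[13] L. C. Lau and A. Ramachandran, "Optimal bounds for Tyler's M-estimator for elliptical distributions," arXiv:2510.13751.

[14] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, vol. 13, 1985.

[15] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Machine Learning Research*, vol. 17, 2016.

[16] K. V. Mardia, "Measures of multivariate skewness and kurtosis with applications," *Biometrika*, vol. 57, 1970.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.
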